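# The Best Doubly Exponential Error Exponent of Gaussian Inputs on the Symmetric Many-User Gaussian MAC with Feedback, to Within Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truong's time-varying posterior matching scheme approaches the feedback sum capacity $C$ of the symmetric $M$-user Gaussian multiple access channel (MAC) using $\mathcal N(0,P)$ inputs. At sum rate $R$, its error probability after $n$ channel uses is $\exp(-e^{nE+o(n)})$ with $E=2(C-R)/M$. We find how far $E$ can be raised without changing the input distribution. For fixed $P$, equal rates, all sufficiently large $M$ and every $0<R<C$ (in nats), the best exponent of a block scheme is $\min\{1,C-R\}\,e^{-R}$, up to powers of $\log M$. Near capacity, the factor $1/M$ can therefore be improved to $1/\sqrt M$ and no further, again up to logarithms. The converse covers all nonlinear schemes with Gaussian inputs. The construction combines a linear feedback code with a repair mode, and each of its inputs is exactly $\mathcal N(0,P)$.

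## I. Introduction

Schalkwijk and Kailath [2] found that feedback makes the error probability on a Gaussian channel decay doubly exponentially. Ozarow [3] carried their method to the two-user Gaussian MAC, and Kramer [4] to any number of users. For equal powers, Kramer's sum rate was shown to be optimal among linear-feedback codes by Ardestanizadeh, Wigger, Kim and Javidi [5], and among all codes by Sula, Gastpar and Kramer [6].

Shayevitz and Feder [7] placed the Schalkwijk–Kailath code within posterior matching, where every input has a prescribed distribution. Truong [1] extended this principle to the MAC. When a Hadamard matrix of order $M$ exists, his real-valued scheme achieves the sum capacity $C$, and after a start-up phase every input is $\mathcal N(0,P)$. At sum rate $R$, its error probability $p_n$ satisfies $\frac1n\log\log(1/p_n)\to 2(C-R)/M$.

By [6] the rate in [1] cannot be improved, which leaves the error exponent. If only the expected power is limited, rare inputs of enormous size give much faster decay, as Zigangirov [8] and Gallager and Nakiboğlu [9] showed for one user. Such inputs are far from Gaussian. We ask what is possible with the input distribution of [1]. In that class we know of no earlier exponent better than $2(C-R)/M$, and of no converse that forces the exponent to vanish as $M$ grows.

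We prove that for each $P>0$ there are constants $c_1,c_2,M_0>0$ such that, for all $M\ge M_0$ and $0<R<C$, the best exponent $E(R)$ at equal rates satisfies

$$
\frac{c_1}{\log M}\ \le\ \frac{E(R)}{\min\{1,C-R\}\,e^{-R}}\ \le\ c_2(\log M)^{5/2}.\tag{1}
$$

This exceeds the exponent of [1] by a factor of order at least $\sqrt M/(\log M)^{3/2}$ at every rate below capacity. Unlike posterior matching, our scheme depends on $n$ and $R$, and its inputs are not independent of the past outputs. Its constants are large, and we have not optimized them.

The main step of the converse shows that, when message points must be ruled out within $\tau$ channel uses, $M$ users are hardly more effective than $\tau$ users. The proof uses a resampling step in the spirit of Moser and Tardos [11] and a variant of the dependence balance of Hekstra and Willems [10]. The construction borrows the linear code of [4], [5], loud error signals as in [8], [9], and rewinding from interactive coding [12]. It also uses a random signature matrix of the coin-weighing type [13]. Linear structure was used to improve MAC error exponents without feedback in [14].

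Section II fixes the model. Sections III and IV prove the upper bound in (1), and Section V proves the lower bound. Section VI concludes.

## II. Channel Model and Preliminaries

### A. Mathematical notations

Logarithms are natural. We write $\Phi$ for the standard normal c.d.f., $\phi_P$ for the $\mathcal N(0,P)$ density, $|A|$ for Lebesgue measure and $\|\cdot\|$ for the Euclidean norm. All sets and maps are measurable. We use three standard facts.

- **(F1)** $h(W)\le\log(2e\,\mathbb E|W|)$ for a real random variable $W$.
- **(F2)** For probability measures $Q,Q'$,
$$\Big|\int u\,dQ-\int u\,dQ'\Big|^2\le 2\Big(\int u^2dQ+\int u^2dQ'\Big)D(Q\|Q').$$
This follows from Cauchy–Schwarz and $\int(\sqrt{dQ}-\sqrt{dQ'})^2\le D(Q\|Q')$.
- **(F3)** If $\rho$ is the norm of a standard Gaussian vector of dimension at most $d$, then $\mathbb P(\rho\ge x)\le e^{-(x-\sqrt d)^2/2}$ for $x\ge\sqrt d$.

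### B. Gaussian multiple access channel with feedback

User $m\in\{1,\dots,M\}$ holds a message point $\Theta_m$. These points are independent and uniform on $(0,1)$. A scheme of length $n$ produces

$$
X_i^{(m)}=g_i^{(m)}(\Theta_m,Y^{i-1}),\qquad Y_i=\sum_{m=1}^M X_i^{(m)}+Z_i,
$$

where the $Z_i$ are i.i.d. $\mathcal N(0,1)$ and independent of $\Theta=(\Theta_1,\dots,\Theta_M)$. It is a *Gaussian-input scheme* if

$$
X_i^{(m)}\sim\mathcal N(0,P)\quad\text{for all } i,m.\tag{2}
$$

At sum rate $R$, the decoder outputs intervals $\Delta^{(m)}(Y^n)$ of length at most $e^{-nR/M}$. The error probability $p_n$ is the probability that $\Theta_m\notin\Delta^{(m)}(Y^n)$ for some $m$. Codes with finite message sets and private randomness are included: the cell containing $\Theta_m$ is the message, and the position within the cell is the randomness.

Let $p_n^*$ be the infimum of $p_n$ over Gaussian-input schemes and decoders. Let $\underline E(R)$ and $\overline E(R)$ be the lower and upper limits of $\frac1n\log\log(1/p_n^*)$, with $M,P,R$ fixed. Inequality (1) is asserted for both. Throughout,

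$$\delta=\min\{1,C-R\}.$$

By [6, Theorem 1], the feedback sum capacity under expected average power $P$ per user is $C=\frac12\log(1+MP\lambda)$, where $\lambda$ is the unique root in $[1,M]$ of

$$
(1+MP\lambda)^{M-1}=(1+P\lambda(M-\lambda))^M.\tag{3}
$$

Define the increasing function

$$
\Pi(x)=\frac{1-e^{-2x}}{M^2}\sum_{l=1}^M e^{2lx/M}=\frac{(e^x-e^{-x})^2}{M^2(1-e^{-2x/M})}.\tag{4}
$$

We have $P\lambda=(e^{2C}-1)/M$, and (3) gives $P\lambda^2=e^{2C}(1-e^{-2C/M})$. Hence $\Pi(C)=P$. Since $1+MP\le e^{2C}\le1+M^2P$, it follows that

$$
e^{2C}\sim PM\log M\qquad(M\to\infty).\tag{5}
$$

**Lemma I:** Every Gaussian-input scheme satisfies $\sum_m I(\Theta_m;Y^t)\le tC$ for all $t\le n$.

*Proof:* See the Appendix. ∎

## III. Elimination of Message Points

This section concerns an auxiliary channel with bounded inputs and bounded noise. We bound the amount by which its outputs can shrink the set of possible message points of each user.

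**Lemma II:** Let $M\ge2$, $\kappa\ge1$ and $\sigma>0$. Let $\Theta_1,\dots,\Theta_M$ be independent with non-atomic laws $\mu_1,\dots,\mu_M$. For $1\le i\le\tau$, let

$$
Y_i=\sum_m x_{m,i}(\Theta_m,Y^{i-1})+Z_i,\qquad |x_{m,i}|\le\kappa\sigma,
$$

where the $Z_i$ are i.i.d. uniform on $[-\sigma,\sigma]$ and independent of $\Theta$. Write $Y=Y^\tau$. Given sets $A_m(Y)$, let $G$ be the event that $\Theta_m\in A_m(Y)$ for all $m$, and put

$$
\Lambda=\mathbf 1_G\sum_m\log\frac1{\mu_m(A_m(Y))},\qquad L=\log(2+2M\kappa).
$$

Then

$$
\mathbb E\Lambda\le\tau\log\big(44\,\kappa\sqrt{\tau L^3}\big).\tag{6}
$$

*Proof:* Put $V=(Y,\mathbf 1_G)$, and replace every $A_m$ by the whole space when $G$ fails. Then $A_m$ is a function of $V$ and always contains $\Theta_m$. With $\pi_m=\mu_m(A_m)$, we have $\Lambda=\sum_m\log(1/\pi_m)$. Since $|Y_i|\le(1+M\kappa)\sigma$ and $h(Y|\Theta)=\tau\log2\sigma$,

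$$
I(\Theta;V)\le I(\Theta;Y)+\log2\le\tau L .
$$

In particular, $\pi_m>0$ almost surely.

Given $(\Theta,V)$, draw $\Theta'_1,\dots,\Theta'_M$ independently from the kernels

$$
K_m(\Theta_m,\cdot)=\pi_m\,\delta_{\Theta_m}+\mu_m|_{A_m^c},
$$

where $\delta_\theta$ denotes a point mass. Let $J=\mathbb E\sum_m(1-\pi_m)$ be the expected number of changed coordinates.

*Step 1: Resampling destroys $\Lambda$ nats.* Let $\mu=\prod\mu_m$, and let $\mu_A$ be $\mu$ conditioned on $\prod A_m$. For fixed $V$, the product kernel maps $\mu_A$ to $\mu$, and $P_{\Theta|V}$ is supported on $\prod A_m$. Data processing gives

$$
D(P_{\Theta'|V}\|\mu)\le D(P_{\Theta|V}\|\mu_A)=D(P_{\Theta|V}\|\mu)-\Lambda .
$$

Taking expectations, $I(\Theta';Y)\le I(\Theta';V)\le I(\Theta;V)-\mathbb E\Lambda$. Consequently

$$
J\le\mathbb E\Lambda\le\tau L,\qquad \mathbb E\Lambda\le h(Y|\Theta')-\tau\log2\sigma+\log2.\tag{7}
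$$

*Step 2: Given $\Theta'$, the outputs say little about individual users.* Put $\nu_m(\theta,\cdot)=(1-\frac1M)\delta_\theta+\frac1M\mu_m$. The measure $\nu=\prod_m\mu_m(d\theta_m)\nu_m(\theta_m,d\theta_m')$ is symmetric in $\theta$ and $\theta'$. As $\mu_m$ has no atoms,

$$
D\big(K_m(\theta,\cdot)\|\nu_m(\theta,\cdot)\big)=\pi_m\log\frac{\pi_m}{1-1/M}+(1-\pi_m)\log M\le\frac1{M-1}+(1-\pi_m)\log M .
$$

The chain rule, (7) and $L\ge\max\{\log6,\log M\}$ give

$$
\mathbb E\,D(P_{\Theta,\Theta'|V}\|\nu)\le\tau L+2+J\log M\le3\tau L^2 .
$$

Now apply the chain rule in the other order and drop the term for $\Theta'$. Divergence from a product measure is at least the sum of the marginal divergences, so the left side is at least

$$
\sum_m\mathbb E\,D\big(P_{\Theta_m|\Theta',V}\,\|\,\nu_m(\Theta_m',\cdot)\big)\ge\sum_m I(\Theta_m;Y|\Theta').
$$

With $I_i=\sum_m I(\Theta_m;Y_i|\Theta',Y^{i-1})$, we conclude that

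$$
\sum_{i=1}^\tau I_i\le3\tau L^2.\tag{8}
$$

*Step 3: The outputs can be predicted from $\Theta'$.* Let $\mathcal F_i$ be generated by $(\Theta',Y^i)$, and put

$$
U_{m,i}=x_{m,i}(\Theta_m,Y^{i-1})-x_{m,i}(\Theta'_m,Y^{i-1}).
$$

Only changed coordinates contribute, so $\sum_m\mathbb EU_{m,i}^2\le4\kappa^2\sigma^2J$. Define the $\mathcal F_{i-1}$-measurable predictor

$$
\hat Y_i=\sum_m x_{m,i}(\Theta_m',Y^{i-1})+\sum_m\mathbb E[U_{m,i}|\mathcal F_{i-1}].
$$

Because $Y_i=\mathbb E[Y_i|\mathcal F_i]$,

$$
Y_i-\hat Y_i=\mathbb E[Z_i|\mathcal F_i]+\sum_m\big(\mathbb E[U_{m,i}|\mathcal F_i]-\mathbb E[U_{m,i}|\mathcal F_{i-1}]\big).
$$

Given $\mathcal F_{i-1}$, the variable $U_{m,i}$ is a function of $\Theta_m$. Apply (F2) to the laws of $\Theta_m$ given $\mathcal F_i$ and given $\mathcal F_{i-1}$. Cauchy–Schwarz over $m$ and the sample space then yields

$$
\mathbb E|Y_i-\hat Y_i|\le\sigma+\Big(4\sum_m\mathbb EU_{m,i}^2\Big)^{1/2}I_i^{1/2}\le\sigma+4\kappa\sigma\sqrt{JI_i}.
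$$

By (7) and (8), the average of this bound over $i$ is at most $8\kappa\sigma\sqrt{\tau L^3}$. By (F1) and concavity,

$$
h(Y|\Theta')\le\sum_i h(Y_i-\hat Y_i)\le\tau\log\big(16e\,\kappa\sigma\sqrt{\tau L^3}\big).
$$

Substituting in (7) and using $16e<44$ proves (6). ∎

*Remark:* The information $I(\Theta;Y)$ can be as large as about $\tau\log(\kappa\sqrt M)$. In (6), the block length $\tau$ takes the place of $M$, up to logarithms.

## IV. Error Analysis for Gaussian-Input Schemes

The following crude bound is needed only at very low rates.

**Lemma III:** $\overline E(R)\le\log(1+4P)$ for every $R>0$.

*Proof:* See the Appendix. ∎

**Theorem I:** Fix $P>0$ and let $\bar P=\max\{P,1\}$. For all $M\ge M_0(P)$ and $0<R<C$,

$$
\overline E(R)\le5600\sqrt{\bar P}\;\delta\,e^{-R}(\log M)^{5/2}.
$$

*Proof:* Put $x=e^R/(700\sqrt{\bar P}(\log M)^{3/2})$, so that the claim reads $\overline E(R)\le8\delta(\log M)/x$. If $x<1$, then $\delta=1$ for large $M$ by (5), and Lemma III suffices.

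Suppose that $x\ge1$. Put $\tau=\lfloor x\rfloor$ and $\kappa=2\sqrt{\tau\bar P}$. Then $\tau\le M$. For $M\ge64\bar P$ we have $L\le\log(4M\kappa)\le2\log M$, and hence

$$
\log\big(44\kappa\sqrt{\tau L^3}\big)\le R-1.\tag{9}
$$

Fix $\varphi$ with $\frac{C-R}{C-R+1}<\varphi<1$, and consider any Gaussian-input scheme of large length $n$. All estimates below are uniform over schemes.

*Step 1: Quiet message points.* Let $K=\lceil\varphi n/\tau\rceil$. Divide time into stage $0$, of $t_0=n-K\tau$ slots, followed by stages $1,\dots,K$, of $\tau$ slots each. Put

$$
a_0=n,\qquad \sigma_k=n^2(4M\kappa)^{k-1},\qquad a_k=\kappa\sigma_k\quad(k\ge1).
$$

Let $k(i)$ be the stage of slot $i$, and define

$$
A_m(y^t)=\{\theta:\ |g_i^{(m)}(\theta,y^{i-1})|\le a_{k(i)}\text{ for all }i\le t\},\qquad \mathrm{vol}(y^t)=\prod_m|A_m(y^t)|.
$$

Call $y^t$ *admissible* if $|y_i|\le(M+1)a_{k(i)}$ for all $i\le t$. On the true channel, $(\Theta,Y^t)$ has density

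$$
f_t=(2\pi)^{-t/2}e^{-W_t/2}\ge e^{-n-W_t/2},\qquad W_t(\theta,y^t)=\sum_{i\le t}\Big(y_i-\sum_m g_i^{(m)}(\theta_m,y^{i-1})\Big)^2.
$$

Suppose that $t$ ends stage $k-1$, that $y^t$ is admissible, and that $\theta\in\prod_mA_m(y^t)$. Then

$$
W_t(\theta,y^t)\le9M^2\Big(n^3+\tau\sum_{1\le l<k}a_l^2\Big)\le\tau\sigma_k^2.\tag{10}
$$

The last inequality follows by induction on $k$ when $n\ge9M^2$.

*Step 2: An auxiliary experiment.* In stage $0$, run the scheme on the true channel. This stage *fails* if an input or a noise sample exceeds $n$ in modulus, which has probability $o(1)$.

Stage $k\ge1$ is run only if all earlier stages were run without failure and the current outputs $y^t$ satisfy $\mathrm{vol}(y^t)\ge e^{-nR}$. Draw a fresh $\Theta$ uniformly from $\prod_mA_m(y^t)$. Continue the scheme for $\tau$ slots with this $\Theta$, with inputs clipped to $[-a_k,a_k]$ and noise uniform on $[-\sigma_k,\sigma_k]$. The stage *fails* if any input is actually clipped.

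Each output has conditional density at most $1$ given everything before it. Hence, for a slot $i$ in stage $k\ge1$, the pair $(\Theta,Y^{i-1})$ has density at most $e^{nR}$ on the event that the stage is run. If there was no clipping before slot $i$, then (10) gives $W_{i-1}\le2\tau\sigma_k^2$. Comparing with $f_{i-1}$, the probability that the first clipping occurs at slot $i$ and involves user $m$ is at most

$$
e^{n(R+1)+\tau\sigma_k^2}\;\mathbb P_{\rm true}\big(|X_i^{(m)}|>a_k\big)\le2e^{n(R+1)+\tau\sigma_k^2-a_k^2/2P}\le2e^{n(R+1)-n^4}.
$$

Here we used (2). The probability of any failure is therefore $o(1)$.

*Step 3: The volume stays large.* Let $\Lambda_k\ge0$ be the decrease of $\log\mathrm{vol}$ during stage $k$ if that stage is run and does not fail. Otherwise let $\Lambda_k=0$.

Let $G_0$ be the event that stage $0$ does not fail. On $G_0$, each $\Theta_m$ lies in $A_m(Y^{t_0})$. A law supported on a set $A$ has divergence at least $\log(1/|A|)$ from the uniform law on $(0,1)$. Thus, by Lemma I,

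$$
\mathbb E\Lambda_0\le\sum_m I(\Theta_m;Y^{t_0},\mathbf 1_{G_0})\le t_0C+M\log2 .
$$

For $k\ge1$, apply Lemma II conditionally on the past, with $\mu_m$ uniform on $A_m(y^t)$ and with the sets $A_m(Y^{t+\tau})$. Its event $G$ is exactly the event that the stage does not fail. By (9), $\mathbb E\Lambda_k\le\tau(R-1)$.

Our choice of $\varphi$ gives $(1-\varphi)C+\varphi(R-1)<R$. So $\mathbb E\sum_k\Lambda_k\le n(R-2\epsilon)$ for some $\epsilon>0$ and all large $n$. By Markov's inequality and Step 2, with probability at least $\epsilon/2R$ there is no failure and $\sum_k\Lambda_k<n(R-\epsilon)$. On this event every stage is run, $Y^n$ is admissible, and $\mathrm{vol}(Y^n)\ge2e^{-nR}$.

*Step 4: Return to the true channel.* The auxiliary outputs have density at most $1$. Hence the admissible sequences $y^n$ with $\mathrm{vol}(y^n)\ge2e^{-nR}$ have Lebesgue measure at least $\epsilon/2R$. For each of them, the set $\prod_mA_m(y^n)\setminus\prod_m\Delta^{(m)}(y^n)$ has volume at least $e^{-nR}$. Integrating $f_n$ over these pairs and using (10),

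$$
p_n\ge\frac{\epsilon}{2R}\exp\big(-nR-n-\tfrac12\tau\sigma_{K+1}^2\big).
$$

It follows that

$$\overline E(R)\le\frac{2\varphi}\tau\log(4M\kappa)\le\frac{8\varphi\log M}x.$$

Letting $\varphi$ decrease to $\frac{C-R}{C-R+1}\le\delta$ completes the proof. ∎

*Remark:* The proof assumes nothing about linearity or monotonicity. It therefore covers posterior matching with any modulation and any measure-preserving rearrangement of the message intervals.

## V. A Gaussian-Input Scheme for the MAC with Feedback

We first build an *inner scheme* that uses common randomness. Its inputs are bounded by a multiple of the norm of a Gaussian vector, and it errs only if that norm is exponentially large. We then make the inputs exactly Gaussian and obtain the common randomness from the channel.

### A. Component codes

The first component is Kramer's code [4] in the fixed-gain form of [5].

**Lemma IV:** Let $R_2>0$ and $\alpha^2=\Pi(R_2)$. Let each user hold two coordinates of $\xi\in\mathbb R^{2M}$. For each $T\ge M$ there is a linear feedback code of length $2T$, with noise vector $Z$, such that:

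1. every input is a linear function of $(\xi,Z)$ whose coefficient vector has norm at most $\alpha$;
2. the receiver can compute $\Gamma\xi+Z$, where the matrix $\Gamma$ has least singular value at least $c_0e^{R_2T/M}$, and $c_0>0$ does not depend on $T$.

*Proof:* See the Appendix. ∎

The second component needs no feedback. It serves $2\tau$ users in $\tau$ slots with a guaranteed minimum distance.

**Lemma V:** Let $\eta\ge1$, and let $q\ge2$ and $\tau\ge(500\eta q)^2$ be integers. There is a matrix $\mathbf A\in[-1,1]^{\tau\times2\tau}$ such that $\|\mathbf Ad\|\ge\eta q$ for all nonzero $d\in\mathbb Z^{2\tau}$ with $\|d\|_\infty<q$.

*Proof:* Choose the entries independently and uniformly. Every hyperplane section of a unit cube has volume at most $\sqrt2$ [15], so each coordinate of $\mathbf Ad$ has density at most $1/\|d\|$. A ball of radius $z$ in $\mathbb R^j$ has volume at most $(2\pi ez^2/j)^{j/2}$. Hence

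$$
\mathbb P(\|\mathbf Ad\|<\eta q)\le\Big(\frac{5\eta q}{\sqrt\tau\,\|d\|}\Big)^\tau .
$$

The same volume bound shows that, for $y\ge1$, at most $(7y)^{2\tau}$ integer vectors have norm at most $y\sqrt{2\tau}$.

In the union bound, the vectors of norm at most $\sqrt{2\tau}$ contribute at most $(245\eta q/\sqrt\tau)^\tau\le2^{-\tau}$. For $y=2,4,8,\dots$ with $y<2q$, those with norm in $(\frac y2\sqrt{2\tau},\,y\sqrt{2\tau}]$ contribute at most $(350y\eta q/\tau)^\tau\le2^{-\tau}$. The total is at most $(q+1)2^{-\tau}<1$. ∎

### B. Encoding and decoding

**Parameters.** Let $R_1=R+\delta/2$. Choose $R_2\in(R_1,C)$ with $\alpha^2=\Pi(R_2)\in[P/2,P)$. Put

$$
\eta=1+6/\sqrt P,\qquad r=\lceil128/P\rceil,\qquad s=\lceil\log_2(4M)\rceil,\qquad q=\lceil e^{R/2+1}\rceil,
$$

$$
\tau=\big\lceil\max\{(500\eta q)^2,\ rs(R+1)\}\big\rceil,\qquad B=2\tau\log q,\qquad F=\tau+rs,\qquad \gamma=\sqrt{1+\alpha^2/4}.
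$$

These choices give

$$
\alpha\eta\ge4,\qquad \alpha\sqrt r\ge8,\qquad \gamma^r\ge2,\qquad B/F\ge R+1>R_1.\tag{11}
$$

Also $\tau=O(e^R+(R+1)\log M)$, with a constant depending only on $P$. By (5), for $M\ge M_0(P)$ and all $0<R<C$,

$$
2\tau\le M,\qquad B\le c(P)\,e^R\log M.\tag{12}
$$

**Packets.** Expand the message points in base $q$. List the first digits of users $1,\dots,M$, then their second digits, and so on. Cut the list into *packets* of $2\tau$ digits. By (12), the digits of a packet belong to distinct users. The first $u^*=\lceil nR/B\rceil+M$ packets place each $\Theta_m$ in an interval of length at most $e^{-nR/M}$.

The inner scheme has length $n$ and two modes. Through the feedback, every user knows all of the receiver's decisions.

**Normal mode.** This mode runs in rounds, each carrying the next $H=M\lceil\sqrt n\rceil$ packets. A user's digits in a round form two integers $w\in\{0,\dots,N-1\}$, where $N=q^{\tau H/M}$. Each integer is mapped to $\Phi^{-1}((w+\omega)/N)$, with a fresh common random variable $\omega$ uniform on $(0,1)$. The resulting vector $\xi$ is standard Gaussian.

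The users send $\xi$ by Lemma IV with $T=\lceil HB/(2R_1)\rceil$. The receiver then decides on the digits by minimum distance. The round ends with a pause of $\lceil n^{1/4}\rceil$ slots in which the users send $0$. Three rules override this procedure.

- **(N1)** A user whose linear-code input would exceed $\alpha n^3$ in modulus sends $0$ instead.
- **(N2)** After the first wrong decision on one of its digits, a user abandons the linear code. It sends $\alpha n^3\gamma^j$ in the $(j+1)$th slot after that decision, for $j=0,1,\dots$.
- **(N3)** Normal mode ends permanently after the first slot with $|Y_i|>n^2$.

Let $i_0$ be that slot, or $i_0=n$ if there is none. The receiver stores its decisions from all rounds completed before slot $i_0$, except the last such round. Let $u_0$ be the number of packets stored.

**Repair mode.** The state consists of a counter $t$ and the number $u$ of stored packets. Initially $t=u=u_0$. Put $b_j=2^jn$. Time is divided into frames of $F$ slots, each with two steps.

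- **Check.** Each residue class modulo $s$ receives $r$ slots. Suppose a user has a wrong digit in a stored packet whose index lies in that class. It then sends $\alpha b_{t-v}$ in all $r$ slots, where $v$ is the smallest such index. All other users send $0$. A stored packet $v$ is *flagged* if the average output in the slots of its class is at least $\frac12\alpha b_{t-v}$. The receiver deletes the first flagged packet, if any, and all later ones, and lowers $u$ accordingly.
- **Data.** Let $w_1,\dots,w_{2\tau}$ be the digits of packet $u+1$. The owner of $w_j$ sends the $j$th column of $\mathbf A$ multiplied by $\alpha b_{t-u}w_j/q$. The receiver decodes by minimum distance and stores the result. Then $t$ and $u$ each increase by one.

Leftover slots carry $0$. At time $n$, the receiver outputs the intervals determined by the first $u^*$ stored packets, or arbitrary intervals if fewer are stored.

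### C. Error analysis

**Theorem II:** For every $P>0$ there are $c_1>0$ and $M_0$ such that, for all $M\ge M_0$ and $0<R<C$,

$$
\underline E(R)\ge\frac{\delta\log2}{B}\ge\frac{c_1\,\delta\,e^{-R}}{\log M}.
$$

*Proof:* The second inequality follows from (12). For the first, let $n$ be large. Form one vector from all $n$ noise samples and the vectors $\xi$ of all rounds that could start within $n$ slots, whether or not they are used. This vector is standard Gaussian of dimension at most $2n$. Let $\rho$ be its norm.

For every slot and user, the *nominal input* $\bar X$ is the input that would be sent if (N1)–(N3) were absent. It is a centered Gaussian variable of variance at most $\alpha^2$, and $|\bar X|\le\alpha\rho$. Along with the error bound, we shall prove that every actual input $X$ satisfies

$$
|X|\le\alpha\rho\ \text{ always},\qquad X=\bar X\ \text{ if }\rho<n.\tag{13}
$$

*Step 1: Normal mode.* The inputs are nominal until (N1) is first applied or a wrong decision is first made. The first of these two events forces the coordinates used up to that time to have norm at least $n^3$. For (N1), this is part 1 of Lemma IV. For a wrong decision, note that the possible values of $\xi$ are at least $1/N\ge e^{-R_1T/M}$ apart. By part 2 of Lemma IV, the noise in that round has norm at least $\frac12c_0e^{(R_2-R_1)T/M}>n^3$.

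Thus, if $\rho<n$, all inputs are nominal and $|Y_i|\le(M\alpha+1)n<n^2$, so (N3) never applies. This proves the second half of (13).

Now consider the $(j+1)$th slot after the first wrong decision. The inputs sum to at least $\alpha n^3\gamma^j$ during the pause. Afterwards they sum to at least $\alpha n^3(\gamma^j-M)$, with $j\ge n^{1/4}$. In both cases, $|Y_i|\le n^2$ forces $|Z_i|\ge\frac12\alpha n^3\gamma^j$. So, if $j$ slots have passed since that decision without triggering (N3), then

$$
\rho^2\ge n^6\Big(1+\frac{\alpha^2}4\sum_{0\le l<j}\gamma^{2l}\Big)=n^6\gamma^{2j}.\tag{14}
$$

Hence all signals sent under (N2) are at most $\alpha\rho$. Any other non-nominal input in normal mode has modulus at most $\alpha n^3\le\alpha\rho$.

*Step 2: Repair mode.* We claim that at every frame boundary

$$
\text{(a) }\ \rho\ge b_{t-u},\qquad\text{(b) }\ \rho\ge b_{t-v+1}\ \text{ for every wrong stored packet }v.\tag{15}
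$$

Initially, (a) holds because (N3) was triggered. For (b), suppose that $k\ge1$ completed rounds follow the round of a wrong stored packet $v$. Then $u_0-v+1\le kH$, and at least $2kT$ slots passed after the first wrong decision without triggering (N3). By (11), $2T\ge HF\ge Hr$, so $\gamma^{2T}\ge2^H$. Now (14) gives $\rho\ge n^32^{kH}\ge b_{u_0-v+1}$.

Assume (15) at the start of a frame. Suppose that $v$ is the first flagged packet. If some packet with index at most $v$ is wrong, then (b) gives $\rho\ge b_{t-v+1}$. Otherwise, all signals in the class of $v$ come from indices at least $v+s$. Their sum is at most $M2^{-s}\alpha b_{t-v}\le\frac14\alpha b_{t-v}$. The average noise in these $r$ slots is then at least $\frac14\alpha b_{t-v}$, so

$$
\rho\ge\tfrac14\sqrt r\,\alpha b_{t-v}\ge b_{t-v+1}.
$$

In both cases (a) holds after the deletion, when $u=v-1$. The data step leaves $t-u$ unchanged, so (a) is preserved.

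Next suppose that a wrong packet $v$ survives the check. The signals in its class sum to at least $\alpha b_{t-v}$, yet it was not flagged. Therefore $\rho\ge\frac12\sqrt r\,\alpha b_{t-v}\ge b_{t-v+2}$, which is (b) after $t$ increases.

Finally, by Lemma V and (11), the noiseless outputs for distinct packets in the data step are at least $4b_{t-u}$ apart. A wrong decision implies $\rho\ge b_{t-u+1}$, which is (b) for the new packet. This proves (15).

The check signals are at most $\alpha\rho$ by (b), and the data signals are at most $\alpha\rho$ in modulus by (a). This completes the proof of (13).

*Step 3: Error probability.* A round takes $(1+o(1))HB/R_1$ slots, so $u_0\ge i_0R_1/B-o(n)$. The counter never decreases, and it increases once per frame. By (11), its final value satisfies

$$
t=u_0+\lfloor(n-i_0)/F\rfloor\ge nR_1/B-o(n)=u^*+\frac{n\delta}{2B}-o(n),
$$

where the $o(n)$ terms are deterministic.

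If one of the first $u^*$ packets is missing or wrong, then (15) gives $\rho\ge b_{t-u^*}$. The same holds if (N3) is never triggered: then $u=t>u^*$, and the initial argument for (b) still applies. By (F3),

$$
p_n\le\mathbb P\big(\rho\ge2^{n\delta/(2B)-o(n)}\big)\le\exp\big(-2^{n\delta/B-o(n)}\big).\tag{16}
$$

*Step 4: Exactly Gaussian inputs.* Consider an input $X$ whose nominal value has variance $P'\le\alpha^2$. Add to it an independent common random dither, distributed as $\mathcal N(0,P-P')$ conditioned on $[-\sqrt n,\sqrt n]$. All terminals subtract the dithers from the output, so the inner scheme is unaffected.

The dither density is at most $(1+o(1))\phi_{P-P'}$. It is bounded by a constant $c_3$, since $P-P'\ge P-\alpha^2>0$. By (13), the dithered input has density at most

$$
(1+o(1))\phi_P(x)+c_3\,\mathbb P(\rho\ge y),\qquad y=\max\{n,(|x|-\sqrt n)/\alpha\}.
$$

By (F3), $\mathbb P(\rho\ge y)\le e^{-(1-o(1))y^2/2}$. Since $|x|\le\alpha y+\sqrt n$, we also have $\phi_P(x)\ge e^{-(\alpha^2/P+o(1))y^2/2}$. As $\alpha^2<P$, the second term above is $o(1)\phi_P(x)$, uniformly in $x$, the slot and the user. So there are integers $k=k_n\to\infty$, with $k\le\sqrt n$, such that every dithered input has density at most $\phi_P/(1-1/k)$.

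Take a block of at least $k\lceil n/(k-1)\rceil=n+o(n)$ slots. Use common randomness to choose a residue class modulo $k$ uniformly. Run the inner scheme in the first $n$ slots outside this class, and call all other slots *fillers*. The outputs of filler slots are ignored.

Fix a slot and a user. The slot is a non-filler with probability at most $1-1/k$, and the law of the inner scheme does not depend on the chosen class. So the non-filler case contributes a sub-density $f\le\phi_P$ to the law of this input. In the filler case, let the user send a sample from the density proportional to $\phi_P-f$. The input then has density exactly $\phi_P$.

*Step 5: Common randomness.* The scheme involves at most a fixed finite number $\ell$ of digits of each $\Theta_m$. Add one initial slot in which user $m$ sends $\sqrt P\,\Phi^{-1}(q^\ell\Theta_m\bmod1)$, which is $\mathcal N(0,P)$. The output of this slot is Gaussian, known to all terminals, and independent of the first $\ell$ digits and of all later noise. All the common random variables above can be generated from it.

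We have obtained a Gaussian-input scheme of length $n+o(n)$ that satisfies (16). Additional fillers give every sufficiently large length. Hence $\underline E(R)\ge(\delta\log2)/B$. ∎

Theorems I and II prove (1). Using (5), we compare the result with [1] in two regimes, both with $P$ fixed and $M$ large.

*Case 1: A fixed fraction of capacity.* If $R=\vartheta C$ with $0<\vartheta<1$ fixed, then both $\underline E(R)$ and $\overline E(R)$ equal $M^{-\vartheta/2+o(1)}$. The exponent of [1] is $M^{-1+o(1)}$.

*Case 2: Within one nat of capacity.* If $C-1\le R<C$, then for constants $c,c'>0$ depending only on $P$,

$$
\frac{c\,(C-R)}{\sqrt M\,(\log M)^{3/2}}\le\underline E(R)\le\overline E(R)\le\frac{c'(C-R)(\log M)^2}{\sqrt M}.
$$

The exponent of [1] is $2(C-R)/M$.

## VI. Conclusion

For fixed power, equal rates and many users, Gaussian inputs support a doubly exponential error exponent of $\min\{1,C-R\}e^{-R}$, up to powers of $\log M$, and no more. Both proofs point to the same cause. Protecting a sum rate $R$ against large noise requires about $e^R$ users coding over about $e^R$ slots, and the protection can grow only modestly within one such block.

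A gap of order $(\log M)^{7/2}$ remains in (1). It is also open whether the gain over [1] can be obtained with inputs that are independent of the past outputs, as strict posterior matching requires.

## Appendix

### Proof of Lemma I

Regard the first $t$ slots of the scheme as one use of a memoryless MAC with inputs $\Theta_1,\dots,\Theta_M$ and output $Y^t$. Independent random outer codes with uniform letters, decoded one user at a time, achieve all rates below $I(\Theta_m;Y^t)/t$ per slot.

The expected energy of each user in one such use is an integrable function of $\Theta$ with mean $tP$. By the $L^1$ law of large numbers, each user's average power under the random codebook converges in probability to $P$. So, for any $\epsilon>0$, some codebook has small error probability and all powers at most $P+\epsilon$. The claim follows from [6, Theorem 1] and the continuity of $C=\Pi^{-1}(P)$. ∎

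### Proof of Lemma III

Run the scheme with $\Theta$. Obtain $\Theta'$ by replacing $\Theta_1$ with an independent uniform variable. Put $D_i=D(P_{\Theta',Y^i}\|P_{\Theta,Y^i})$, so that $D_0=0$. With $X=X_i^{(1)}$ and $X'=g_i^{(1)}(\Theta_1',Y^{i-1})$, the chain rule and convexity give

$$
D_i\le D_{i-1}+\tfrac12\mathbb E(X-X')^2\le D_{i-1}+P+\mathbb E(X')^2 .
$$

By the Donsker–Varadhan inequality and (2),

$$
\frac{\mathbb E(X')^2}{4P}\le D_{i-1}+\log\mathbb Ee^{X^2/4P}=D_{i-1}+\tfrac12\log2.
$$

Thus $D_i\le(1+4P)D_{i-1}+4P$, and so $D_n\le(1+4P)^n$.

For large $n$, the error event has probability at least $1-e^{-nR/M}\ge\frac12$ under $P_{\Theta',Y^n}$. Under $P_{\Theta,Y^n}$ it has probability $p_n$. Data processing gives $\frac12\log(1/p_n)\le D_n+\log2$, which proves the lemma. ∎

### Proof of Lemma IV

Treat pairs of slots as complex channel uses, and treat $\xi$ as a vector in $\mathbb C^M$. Put $\beta=e^{R_2/M}$ and $h_j=(e^{2\pi\sqrt{-1}\,jm/M})_{m=1}^M$. For a small $\varepsilon>0$, define

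$$
\tilde Y_j=\varepsilon\beta^jh_j^*\xi+Z_j,\qquad 0\le j<T.
$$

Let $\hat\xi_j$ be the conditional mean of $\xi$ given $\tilde Y_0,\dots,\tilde Y_{j-1}$, computed for standard Gaussian real coordinates. User $m$ sends $\varepsilon\beta^j\bar h_{j,m}(\xi_m-\hat\xi_{j,m})$. All terminals recover $\tilde Y_j$ from the output by adding a known quantity.

The estimation error is circularly symmetric with covariance $2\Omega_j^{-1}$, where

$$
\Omega_j=I+\varepsilon^2\sum_{0\le i<j}\beta^{2i}h_ih_i^*\ \succeq\ \varepsilon^2\sum_{-\infty<i<j}\beta^{2i}h_ih_i^* .
$$

The inequality holds for all $j$ once $\varepsilon$ is small enough. The matrix on the right has orthogonal eigenvectors $h_{j-l}$, for $1\le l\le M$, with eigenvalues $\varepsilon^2M\beta^{2(j-l)}/(1-\beta^{-2M})$. So each real input has variance at most

$$
\frac{1-\beta^{-2M}}{M^2}\sum_{l=1}^M\beta^{2l}=\Pi(R_2).
$$

This variance is the squared norm of the coefficient vector, which proves part 1. The last $M$ rows $\varepsilon\beta^jh_j^*$ are orthogonal and have norm at least $\varepsilon\sqrt M\beta^{T-M}$, which proves part 2. ∎
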